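\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\dom{\mathop{\rm dom}}
\def\q{\boldsymbol{q}}
\def\p{\boldsymbol{p}}
\def\acc{\boldsymbol{a}}
\def\weight{\varpi}
\def\friction{\eta}

\begin{document}

\title{Least Cognitive Action\\ without Weak Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Learning from a signal that unfolds in time can be described as the search for
a trajectory of weights that minimizes an integral functional, the cognitive
action. Betti and Gori proved that such a trajectory exists for a class of
second-order actions with a continuous, possibly nonconvex, time-dependent
potential. Their proof uses weak compactness, compact Sobolev embeddings and
lower semicontinuity. In this paper we give a more elementary proof. A
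minimizing sequence has bounded velocities, so it has a uniformly convergent
subsequence, and comparing two of its terms with their midpoint shows that the
accelerations converge too. The only result of functional analysis that we
quote is the completeness of $L^2$. The same argument allows some of the
coefficients to vanish and yields strong convergence in $H^2$.
\end{abstract}

\section{Introduction}
An agent that learns from a video or an audio stream $u(t)$ changes its
weights while the stream is running, so the outcome of learning is a curve
$t\mapsto\q(t)\in\R^n$. A familiar model for this curve is the damped motion
\begin{equation}
m\ddot\q(t)+\friction\dot\q(t)+\nabla_{\q}U(\q(t),u(t))=0,
\label{heavy}
\end{equation}
in which the loss $U$ acts as a potential. The principle of Least Cognitive
Action~\cite{tcs} selects the curve variationally, by means of an integral that
combines the loss with kinetic terms. If the selected curve is to be the best
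one, this integral must attain its infimum. That is the content of the main
theorem of Betti and Gori~\cite[Theorem~1]{betti-gori}.

The action in that theorem is a sum of squares plus a potential term. For a sum
of squares alone there is a classical shortcut to existence: two almost optimal
curves must be close, since otherwise their midpoint would do better than the
infimum. A nonconvex loss seems to rule this out, because it can be much larger
at the midpoint. However, the loss depends only on positions. Once the
positions converge uniformly, the potential term has the same limit along the
two curves and along their midpoint, and it cancels from the comparison. Our
proof consists of this observation.

Section~\ref{sec:2} recalls the mechanical origin of the problem, the known
proofs and the sources of the midpoint argument. Section~\ref{sec:3}, which can
be read on its own, contains the theorem and its proof. Section~\ref{sec:4}
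compares the proofs.

\section{Lagrangian Mechanics and the Direct Method}
\label{sec:2}
The motions of a mechanical system need not minimize Hamilton's action. Liero
and Stefanelli~\cite{stefanelli} showed that, for a potential $V$ independent
of time, one can instead reach solutions of Eq.~\eqref{heavy} by minimizing
\begin{equation}
\int_0^T e^{-t/\varepsilon}\Bigl(\frac{\varepsilon^2m}2|\ddot\q|^2
+\frac{\varepsilon\friction}2|\dot\q|^2+V(\q)\Bigr)\,dt,
\qquad m>0,\quad\friction\ge0,
\label{W_e}
\end{equation}
with prescribed initial position and velocity, and then letting
$\varepsilon\to0$. For the related functionals of learning, where the potential
depends on the input, existence of a minimizer appears
in~\cite[Theorem~1]{cal} for an exponential weight and in~\cite{betti-gori} for
a general weight.

\medskip\noindent
{\bf Proofs by weak convergence. } The proof in~\cite{betti-gori} takes a
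weakly convergent subsequence in $H^2$, makes it converge strongly in $H^1$ by
a compact embedding, and checks lower semicontinuity term by term. A second
compact embedding preserves the initial conditions.

The shortest version of this method known to us is the one customary in kernel
regression; see for example~\cite[Proposition~1]{kalogridis}. Adapted to the
present problem, it regards the whole quadratic part of the action as the
square of a Hilbert norm, which is weakly lower semicontinuous. Weak
convergence implies pointwise convergence, and Fatou's lemma handles the
potential. We call this the {\it Hilbert-norm proof}. It still rests on the
weak compactness of bounded sequences, as does the elementary treatment of
general first-order integrands in~\cite{roskovec}.

\medskip\noindent
{\bf Proofs by midpoints. } The idea of proving that a minimizing sequence is
Cauchy goes back to Levi's work on the Dirichlet principle~\cite{levi}. In the
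form based on the parallelogram identity it is Riesz's proof of the projection
theorem (\cite{riesz}; see also~\cite[Theorem~5.2]{brezis}), and a recent use
for convex energies is in~\cite{khamsi}. Making a lower-order term converge
first, by a selection theorem, is also classical for quadratic eigenvalue
problems~\cite[Chapter~VII]{courant}. We claim neither device as new. What we
show is that together they give the whole theorem of~\cite{betti-gori},
although the potential is neither convex nor differentiable.

\section{Existence for time-dependent potentials}
\label{sec:3}
Fix $T\in(0,\infty)$, a continuous input $u\colon[0,T]\to\R^d$, a continuous
potential $U\colon\R^n\times\R^d\to\R$ that is bounded from below, and a
measurable weight $\weight$ such that $0<C_1\le\weight\le C_2<\infty$ almost
everywhere in $(0,T)$. Given
\[\alpha>0,\qquad \beta,\kappa\ge0,\qquad \gamma_1,\gamma_2\in\R,\]
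set $\mu=\alpha+\gamma_2^2$, $\nu=\beta+\gamma_1^2$ and
$\gamma=\gamma_1\gamma_2$. The cognitive action is
\begin{equation}
\Gamma(\q)=\int_0^T\weight\Bigl(\frac\mu2|\ddot\q|^2+\frac\nu2|\dot\q|^2
+\gamma\,\dot\q\cdot\ddot\q+\frac\kappa2|\q|^2+U(\q,u)\Bigr)\,dt,
\label{functional}
\end{equation}
and its domain, for fixed $\q^0,\q^1\in\R^n$, is
\[\dom(\Gamma)=\{\,\q\in H^2((0,T);\R^n)\mid
\q(0)=\q^0,\ \dot\q(0)=\q^1\,\}.\]
This contains the setting of~\cite{betti-gori}, where it is also assumed that
$\beta,\kappa>0$ and $U(\cdot,0)\equiv0$.

In concrete terms, $\dom(\Gamma)$ consists of the $C^1$ curves on $[0,T]$ with
\begin{equation}
\q(0)=\q^0,\qquad\dot\q(t)=\q^1+\int_0^t\acc(s)\,ds
\quad\hbox{for some }\acc\in L^2((0,T);\R^n),
\label{primitive}
\end{equation}
and then $\ddot\q=\acc$. By the Cauchy--Schwarz inequality, the integral
in~\eqref{primitive} has modulus at most $\sqrt T\,\Vert\acc\Vert_{L^2}$.

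Write $\Gamma=Q+P$, where
\begin{align*}
Q(\q)&:=\frac12\int_0^T\weight\bigl(\alpha|\ddot\q|^2+\beta|\dot\q|^2
+|\gamma_1\dot\q+\gamma_2\ddot\q|^2+\kappa|\q|^2\bigr)\,dt,\\
P(\q)&:=\int_0^T\weight\,U(\q,u)\,dt.
\end{align*}
The term $P$ is defined on all continuous curves and is bounded from below. It
is continuous under uniform convergence, because $U$ is uniformly continuous on
compact sets. The term $Q$ is the integral of a sum of squares of linear
expressions, so for all $\p,\q\in H^2$, with $c:=\alpha C_1/2$,
\begin{equation}
Q(\q)\ge c\,\Vert\ddot\q\Vert_{L^2}^2,\qquad
\frac12\,Q(\p-\q)=Q(\p)+Q(\q)-2\,Q\Bigl(\frac{\p+\q}2\Bigr).
\label{squares}
\end{equation}

The only compactness we need is the Lipschitz case of the Arzel\`a--Ascoli
theorem, whose usual proof we include.

\begin{remark}
A sequence $\q_k\in\dom(\Gamma)$ with
$\sup_k\Vert\ddot\q_k\Vert_{L^2}<\infty$ has a uniformly convergent
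subsequence.
\label{selection}
\end{remark}

To see this, note that~\eqref{primitive} gives a constant $L$ with
$|\dot\q_k|\le L$, and so $|\q_k|\le|\q^0|+LT$, for all $k$. By the
Bolzano--Weierstrass theorem and a diagonal choice, a subsequence converges at
every rational time in $[0,T]$. For each rational $h>0$,
\[\Vert\q_j-\q_k\Vert_\infty\le
2Lh+\max_{i=0,\dots,\lfloor T/h\rfloor}|\q_j(ih)-\q_k(ih)|,\]
and the maximum tends to zero as $j,k\to\infty$ along the subsequence. Since
$h$ is arbitrary, the subsequence is uniformly Cauchy.

\begin{theorem}
The functional $\Gamma$ attains its infimum on $\dom(\Gamma)$. Moreover, every
minimizing sequence has a subsequence that converges strongly in $H^2$ to a
minimizer.
\label{theorem}
\end{theorem}

\begin{proof}
The infimum $I$ is finite, since $t\mapsto\q^0+t\q^1$ is admissible, $Q\ge0$
and $P$ is bounded from below. Let $\q_k\in\dom(\Gamma)$ with
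$\Gamma(\q_k)\to I$. As
$c\,\Vert\ddot\q_k\Vert_{L^2}^2\le\Gamma(\q_k)-\inf P$, by
Remark~\ref{selection} we may assume that $\q_k$ converges uniformly to a
continuous curve $\q$.

{\it Comparison with the midpoint.} The curve $\p_{jk}:=(\q_j+\q_k)/2$ lies in
$\dom(\Gamma)$, so $\Gamma(\p_{jk})\ge I$. Hence, by~\eqref{squares},
\begin{equation}
\begin{aligned}
\frac c2\,\Vert\ddot\q_j-\ddot\q_k\Vert_{L^2}^2
&\le Q(\q_j)+Q(\q_k)-2Q(\p_{jk})\\
&\le\bigl[\Gamma(\q_j)+\Gamma(\q_k)-2I\bigr]
+\bigl[2P(\p_{jk})-P(\q_j)-P(\q_k)\bigr].
\end{aligned}
\label{midpoint}
\end{equation}
Both brackets tend to zero as $j,k\to\infty$: the first because the sequence is
minimizing, the second because $\q_j$, $\q_k$ and $\p_{jk}$ all tend uniformly
to $\q$. Since $L^2$ is complete, $\ddot\q_k$ converges in $L^2$ to some
$\acc$.

{\it Passage to the limit.} By~\eqref{primitive}, $\dot\q_k(t)$ converges
uniformly to $\q^1+\int_0^t\acc(s)\,ds$, which is therefore the derivative of
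$\q$. As $\q(0)=\q^0$, we obtain $\q\in\dom(\Gamma)$ and $\ddot\q=\acc$. Thus
$\q_k\to\q$ in $H^2$, and $Q(\q_k)\to Q(\q)$ because $\weight$ is bounded.
Together with $P(\q_k)\to P(\q)$, this gives $\Gamma(\q)=I$.
\end{proof}

\section{Conclusions}
\label{sec:4}
We have derived the existence theorem of~\cite{betti-gori} from one diagonal
extraction in $\R^n$, the inequality~\eqref{midpoint} and the completeness of
$L^2$. No weak topology or semicontinuity result is needed, and the mixed term
$\dot\q\cdot\ddot\q$ requires no separate treatment. Table~\ref{table} sets the
three proofs side by side.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
{\bf Step}&{\bf Proof in~\cite{betti-gori}}&{\bf Hilbert-norm proof}
&{\bf Section~\ref{sec:3}}\\
\midrule
Subsequence&weak compactness,&weak compactness&diagonal choice\\
&compact embedding&&in $\R^n$\\
\noalign{\smallskip}
Quadratic part&weak semicontinuity,&weak semicontinuity
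&Eq.~\eqref{midpoint},\\
&strong--weak products&&$L^2$ is complete\\
\noalign{\smallskip}
Potential&Fatou's lemma&Fatou's lemma&uniform limit\\
\noalign{\smallskip}
Initial data&compact embedding&bounded evaluations&uniform limit\\
\bottomrule
\end{tabular}
\caption{What each proof uses at each step.}
\label{table}
\end{table}

The gain over the Hilbert-norm proof lies in the prerequisites. That proof is
also only a few lines long, provided that weak compactness is quoted. But the
usual proof of weak compactness in a Hilbert space already contains a diagonal
extraction, and it identifies the limit through the Riesz representation
theorem, which comes from completeness and the midpoint argument.
Section~\ref{sec:3} applies these ingredients once, directly to $\Gamma$, and
so dispenses with the projection, representation, weak compactness and
semicontinuity theorems in between.

Two small improvements, which the direct method would also give with some
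additional argument, come here with no further work. First, since $\beta$ and
$\kappa$ may vanish, Theorem~\ref{theorem} covers the mechanical
functional~\eqref{W_e} for every continuous $V$ bounded from below: take
$\weight=e^{-t/\varepsilon}$, $\alpha=\varepsilon^2m$,
$\beta=\varepsilon\friction$, $\kappa=\gamma_1=\gamma_2=0$ and
$U(\q,u)=V(\q)$. Second, the strong convergence shows that the learning problem
is well-posed in the generalized sense of Tikhonov (see~\cite{dontchev}): a
trajectory whose action is close enough to the minimum is close in $H^2$ to an
optimal one.

\end{document}
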